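# Locality of the Pricing Problem in Barter Exchanges with Comparable Chain and Cycle Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barter exchanges such as kidney exchange match participants in cycles of length at most $L$ and chains of length at most $K$. Branch-and-price solvers must repeatedly find a cycle or chain of positive price. Plaut, Dickerson and Sandholm proved this NP-complete, using chains that are polynomially longer than the cycle cap. We ask what can make pricing hard when the caps are comparable, say $K<qL$ for an integer $q\ge2$. We show that the difficulty is then local. The *cycle neighborhood* of a vertex consists of the vertices that share with it a closed walk of length at most $L$. On every $n$-vertex graph, chain pricing reduces in time $n^{O(q\log q)}$ to routing $O(q\log q)$ disjoint paths inside single neighborhoods. If the neighborhoods have directed treewidth at most $h$, pricing therefore takes time $n^{O(q\log q+h)}$. The reduction is a $(\min,+)$ circuit. Among such circuits the exponent $q\log q$ is optimal up to a constant factor, even when the only valid cycles are disjoint two-way swaps.

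## 1. Introduction

A barter exchange lets participants trade goods without money. In kidney exchange [1], a patient with an incompatible donor trades that donor for a compatible one. The market is a directed *compatibility graph* $G=(V,E)$ on $n$ vertices, which are patient-donor pairs and altruists. An edge is a possible transplant. Trades take place along *cycles* with at most $L$ edges, and along *chains*, which are paths from an altruist with at most $K$ edges. We call such cycles and chains *valid*.

Branch-and-price solvers [2] have a variable for each valid cycle and chain, and generate these variables by solving the *pricing problem*. Cycles can be priced in polynomial time [3, 4]. Plaut *et al.* [5] proved that pricing chains, or cycles and chains together, is NP-complete. For the joint problem they subdivide every edge of a Hamiltonian path instance into $L$ edges. This removes all valid cycles, but it makes $K/L$ about as large as the original instance. Is a large ratio needed? If it is not, where else can hardness come from?

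Earlier algorithms cover three regimes.

- **Short chains.** Color coding [6] and its successors find a best chain in time $2^{K+o(K)}n^{O(1)}$ [7]. This is polynomial for $K=O(\log n)$.
- **Globally simple graphs.** A fixed number of disjoint paths can be routed in polynomial time if the whole graph is acyclic [8] or has bounded directed treewidth [9].
- **Large girth.** Closest to our question, Jacob *et al.* [10] decide in polynomial time, for each fixed $k$, whether an unweighted digraph of girth $g$ has a path of length $kg$. They also prove this W[1]-hard in $k$. Their algorithm answers yes when it finds a large cylindrical wall, a step that does not apply to prices.

In this paper we show that, for a bounded ratio $K/L$, pricing on any graph reduces in polynomial time to disjoint-path problems inside cycle neighborhoods. We also determine the exponent of this reduction for $(\min,+)$ circuits. The algorithms add to color coding when $L$ grows faster than $\log n$. They do not speed up exchanges with $L=3$.

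The proof uses region growing [11, 12], together with the choice between in-balls and out-balls found in directed low-diameter decompositions [13, 14]. Applied directly, the decomposition of [14] cuts $O(q\log n\log\log n)$ edges of a chain in expectation, which gives an exponent that grows with $n$. We remove this dependence by centering balls on the unknown chain, and by finishing with a sweep of nested balls in the spirit of the pebbling game of [8].

## 2. The pricing problem and cycle neighborhoods

The price of a cycle or chain is its total edge weight minus the dual values of its vertices. As in [5], the dual values can be folded into real *reduced weights* $r_e$, so that positive price means negative weight. Since cycles are handled by [3, 4], it suffices to compute a valid chain of minimum reduced weight.

Paths and cycles are simple, and $G$ has no loops. Let $d(u,v)$ be the least number of edges on a path from $u$ to $v$ in $G$. Define the *balls* and the *cycle neighborhood* of a vertex $x$ by

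$$B^+(x,\rho)=\{v: d(x,v)\le\rho\},\qquad B^-(x,\rho)=\{v: d(v,x)\le\rho\},$$
$$N(x)=\{v: d(x,v)+d(v,x)\le L\}.$$

A set is *local* if it lies inside some $N(x)$. If $G$ has no valid cycle, every neighborhood is a single vertex.

A *request* $(s,t,\ell)$ asks for a path from $s$ to $t$ with exactly $\ell$ vertices, where $1\le\ell\le n$. The *volume* of a set $R$ of requests is the sum of their values $\ell$. A *linkage* for $R$ consists of vertex-disjoint paths, one for each request. Let $\mathrm{opt}(X,R)$ be the minimum reduced weight of a linkage for $R$ in $G[X]$. It is $\infty$ if there is none, and $0$ if $R=\emptyset$.

A *$(\min,+)$ circuit* computes a value from its inputs and constants using binary gates $\min$ and $+$. Ordinary Bellman-Ford is an example. Our running times count each arithmetic operation as one step.

## 3. A hard instance with comparable caps

A bounded ratio alone does not make pricing easy. Take a digraph $H$ with distinct vertices $s_1,t_1,s_2,t_2$. Deciding whether $H$ has disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete [8]. Put $L=|V(H)|+1$ and $K=2L-1$, and add:

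- an altruist $a$ and an edge $(a,s_1)$ of reduced weight $1$;
- a path of $L$ edges from $t_1$ to $s_2$, whose first edge has weight $-1$;
- a vertex $z$ and an edge $(t_2,z)$ of weight $-1$.

All other edges have weight $0$. A negative cycle contains the whole new path, so it is not valid. A negative chain must use both negative edges, so one exists exactly when $H$ has the two disjoint paths. Such a chain has at most $K$ edges.

The hardness here comes from a disjoint-path problem among valid cycles, none of which has positive price. The next section shows that local disjoint-path problems are the only obstacle.

## 4. Main result

**Theorem 1.** *Let $q\ge2$ be an integer with $K<qL$. From $G$, the caps and $q$, one can build in time $n^{O(q\log q)}$ a $(\min,+)$ circuit that computes the minimum weight of a valid chain. Its inputs are the edge weights and values $\mathrm{opt}(X,R)$ with $X$ local and $|R|=O(q\log q)$. The same holds for computing $\mathrm{opt}(V,R_0)$, whenever $R_0$ has at most $q$ requests and volume at most $qL$.*

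The first claim follows from the second by minimizing over single requests that start at an altruist. If $L<6$, we enumerate all $n^{O(q)}$ linkages. So assume $L\ge6$, and set

$$\lambda=\lfloor L/6\rfloor,\qquad \sigma=13q,\qquad \beta=\frac{\ln(2\sigma)}{\lambda},\qquad M=\lceil q+3\beta qL\rceil,$$
$$\tau=\frac{L}{4M},\qquad J=\lceil 2\sigma\ln(4qM)\rceil,\qquad T=2J+M+3.$$

Since $\lambda\ge L/12$, each of $M$, $J$ and $T$ is $O(q\log q)$.

### 4.1. The recurrence

An *atom* is a ball, a neighborhood, $V$ or $\emptyset$. A *region* is a set that can be written using $\cup$, $\cap$, $\setminus$ and at most $T$ occurrences of atoms. There are $O(n^2)$ atoms, and hence $n^{O(T)}$ regions.

For a region $X$ and a set $R$ of at most $M$ requests, define $f(X,R)$ as the minimum of the following terms.

1. The value $\mathrm{opt}(X',R)$, for each local region $X'\subseteq X$.
2. The sum $f(X',R')+f(X'',R'')+\sum_{e\in F}r_e$. Here $X'$ and $X''$ are disjoint regions inside $X$, and $R'$ and $R''$ are nonempty sets of at most $M$ requests. The set $R$ must arise by concatenating the requests of $R'$ and $R''$, end to start, along the edges of $F\subseteq E$.

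Volume decreases in the second rule, so $f$ is well defined. Since $|F|\le2M$, the recurrence is a circuit of size $n^{O(T)}$, and it can be built in that time.

By induction, every finite term is the weight of a linkage for $R$ in $G[X]$. Thus $f\ge\mathrm{opt}$. Also $f(X,R)\le f(X',R)$ for regions $X'\subseteq X$, because every term for $X'$ is a term for $X$.

It remains to prove $f(V,R_0)\le\mathrm{opt}(V,R_0)$. We may assume that an optimal linkage $\Pi$ exists. Let $S$ be its vertex set. The *pieces* of a set $X$ are the maximal subpaths of $\Pi$ inside $X$. Write $\pi(X)$ for their number and $R_X$ for their requests, and put $\mu(X)=|X\cap S|$.

Call a region $X$ *solved* if $\pi(X)\le M$ and $f(X,R_X)$ is at most the total weight of its pieces. We must show that $V$ is solved. For a region $X$ with $\pi(X)\le M$, the two rules give two sufficient conditions.

**(A)** If $X$ is written with fewer than $T$ atoms and $X\cap S\subseteq N(x)$ for some $x$, then $X$ is solved. Apply the first rule to $X\cap N(x)$.

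**(B)** If $X$ is the disjoint union of two solved regions, then $X$ is solved. Apply the second rule, taking for $F$ the edges of $\Pi$ between the two regions. If one of them has no pieces, use the monotonicity of $f$ instead.

### 4.2. Sweeping a region that contains little of the linkage

**Lemma 1.** *If $X$ is written with at most $2J+1$ atoms, $\pi(X)\le M$ and $\mu(X)\le\tau$, then $X$ is solved.*

*Proof.* Let $Q_1,\dots,Q_p$ be the pieces of $X$, and let $U=X\cap S$. For $v\in U$, let $\mathrm{pos}(v)$ be the number of vertices before $v$ on its piece.

For each $i$ we maintain a set $W_i$. It is either empty or a ball $B^-(c_i,\rho_i)$ with $c_i\in Q_i$. Initially all these sets are empty. Their union $W$ satisfies two invariants:

- (i) $W$ meets each piece in a prefix, possibly empty;
- (ii) $\rho_i\le \mathrm{pos}(c_i)+|W\cap U|$ whenever $W_i\neq\emptyset$.

By (ii), every radius is at most $2\tau$.

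Suppose $U\not\subseteq W$. Let $Z$ contain the first vertex outside $W$ of each piece that has one. Form an auxiliary digraph on $Z$, with an arc from $y$ to $z$ when $d(y,z)\le2\tau$. Choose $x$ in a strong component that no arc enters, and let $Q_i$ be its piece.

We move the center of $W_i$ to $x$. If $W_i$ is empty, replace it by $B^-(x,0)$. Otherwise $c_i$ precedes $x$ by (i), and we replace $W_i$ by

$$B^-\bigl(x,\ \rho_i+\mathrm{pos}(x)-\mathrm{pos}(c_i)\bigr).$$

This ball contains the old one, and (ii) still holds.

Next we restore (i). Suppose an edge $(u,v)$ of a piece enters the current union from outside. Then $v$ was not in the old union, so $v\in W_i$. Increasing $\rho_i$ by one therefore brings $u$ into the union, which preserves (ii). Repeat until no such edge remains, and call the resulting union $W'$. It contains the old union $W$ and the vertex $x$.

We claim that $U\cap(W'\setminus W)\subseteq N(x)$. Take $v$ in this set, and let $y$ be the vertex of $Z$ on its piece. By (i), both $y$ and $v$ lie in $W'\setminus W\subseteq W_i$. Hence $d(y,x)\le2\tau$ and $d(v,x)\le2\tau$. By the choice of $x$, the vertex $y$ lies in the auxiliary component of $x$, so $d(x,y)\le2\tau(M-1)$. Therefore

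$$d(x,v)+d(v,x)\le 2\tau(M-1)+\tau+2\tau\le L.$$

Each of $X\cap W$, $X\cap(W'\setminus W)$ and $X\cap W'$ meets every $Q_j$ in an interval, so each has at most $M$ pieces. The middle set equals $X\cap(W_i\setminus W)$ and uses at most $T-1$ atoms. It is solved by the claim and (A). So by (B), if $X\cap W$ is solved, then so is $X\cap W'$.

The empty region is solved, and every step adds a vertex of $U$ to $W$. Eventually $U\subseteq W$. Then $X\setminus W$ is solved by (A), and $X$ is solved by (B). ∎

### 4.3. Splitting the remaining regions

We first bound the effect of one cut. Let $Y$ be any set and $B=B^+(x,\rho)$. If $c$ vertices of $Y\cap S$ are at distance exactly $\rho$ from $x$, then

$$\pi(Y\cap B)\le\pi(Y)+c,\qquad \pi(Y\setminus B)\le\pi(Y)+c. \tag{1}$$

Indeed, at most $c$ edges of the pieces of $Y$ leave $B$. A piece of $Y\cap B$ ends at the tail of such an edge or at the end of a piece of $Y$. A piece of $Y\setminus B$ starts at the head of such an edge or at the start of a piece of $Y$. Reversing all edges gives the same bounds for $B^-(x,\rho)$.

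Say that $X$ is *within budget* if $\pi(X)+3\beta\mu(X)\le M$.

**Lemma 2.** *Let $0\le j\le J$. If $X$ is within budget, is written with at most $2j+1$ atoms, and satisfies $\mu(X)\le qL\,(1-\frac1{2\sigma})^j$, then $X$ is solved.*

*Proof.* We use downward induction on $j$. For $j=J$ we have $\mu(X)\le qL/(4qM)=\tau$, and Lemma 1 applies.

Let $j<J$ and $\mu=\mu(X)$. By (A) we may assume $\mu>0$. Cut the paths of $\Pi$ into at most $q+qL/\lambda\le\sigma$ segments of at most $\lambda$ vertices. Some segment contains at least $\mu/\sigma$ vertices of $X$. Let $x$ be a median of these vertices along the segment, and put

$$m^\pm(\rho)=\mu\bigl(X\cap B^\pm(x,\rho)\bigr).$$

Distances are measured in $G$, so both $m^+(\lambda)$ and $m^-(\lambda)$ are at least $\mu/(2\sigma)$.

*Case 1: $m^+(2\lambda)\le3\mu/4$ or $m^-(2\lambda)\le3\mu/4$.* By symmetry, assume the former. The ratios $m^+(\rho)/m^+(\rho-1)$ for $\lambda<\rho\le2\lambda$ have product at most $2\sigma$. So one of them is at most $e^\beta$. Fix that $\rho$, and put $B=B^+(x,\rho)$ and $m=m^+(\rho)$. Then (1) applies with $c\le(1-e^{-\beta})m\le\beta m$.

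Since $m\le3\mu/4$, both parts are within budget:

$$\pi(X\cap B)+3\beta m\le\pi(X)+4\beta m\le\pi(X)+3\beta\mu,$$
$$\pi(X\setminus B)+3\beta(\mu-m)\le\pi(X)+3\beta\mu.$$

Since $\mu/(2\sigma)\le m\le3\mu/4$, each part contains at most $(1-\frac1{2\sigma})\mu$ vertices of $S$. Both are solved by induction, and (B) applies.

*Case 2: both values exceed $3\mu/4$.* By averaging, choose balls $B^+$ and $B^-$ around $x$, with radii in $(2\lambda,3\lambda]$, whose outermost layers each contain at most $\mu/\lambda\le\beta\mu$ vertices of $X\cap S$. Put

$$X_1=X\setminus B^+,\qquad Y=X\cap B^+,\qquad X_2=Y\setminus B^-,\qquad X_3=Y\cap B^-.$$

By (1), each of these sets has at most $\pi(X)+2\beta\mu\le M$ pieces. Since $6\lambda\le L$, we have $X_3\subseteq N(x)$, so $X_3$ is solved by (A).

Each of $X_1$ and $X_2$ contains fewer than $\mu/4$ vertices of $S$. They are within budget because $2\beta\mu+\frac34\beta\mu\le3\beta\mu$, so they are solved by induction. Now apply (B) to $Y$ and then to $X$. ∎

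The region $V$ satisfies the hypotheses of Lemma 2 with $j=0$. This completes the proof of Theorem 1. ∎

### 4.4. Solving the local problems

We use one property of directed treewidth:

> If a digraph has directed treewidth at most $h$, then for every vertex set $Y$ one can delete at most $h+1$ vertices so that each remaining strong component contains at most $|Y|/2$ vertices of $Y$.

Otherwise the components holding a majority of $Y$ would form a haven of order $h+2$, and such a haven forces directed treewidth at least $h+1$ [9]. The property passes to induced subgraphs.

**Theorem 2.** *Let $q\ge2$ be an integer with $K<qL$. A minimum-weight valid chain can be found, and the pricing problem for cycles and chains can be solved,*

- *(a) in time $n^{O(q\log q+h)}$, if every cycle neighborhood induces a graph of directed treewidth at most $h$;*
- *(b) in time $2^b\,n^{O(q\log q)}$, if every cycle neighborhood has at most $b$ vertices.*

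*In both cases the minimum chain weight is computed from the edge weights by a $(\min,+)$ circuit of that size.*

*Proof.* We must compute $\mathrm{opt}(X,R)$ for local $X$ and $|R|\le M$. For (b), route the requests one after another, recording the set of used vertices and the current vertex, as in the Held-Karp algorithm.

For (a) we adapt the method of [9] to weights and prescribed lengths. Let $H=G[X]$. Say that $Y$ *guards* a set $C\subseteq X\setminus Y$ if every walk in $H-Y$ with both ends in $C$ stays in $C$. In that case a linkage of $p$ paths in $H$ has at most $p+|Y|$ pieces in $C$. Indeed, deleting $Y$ leaves at most that many paths, and each meets $C$ in an interval.

We decompose nonempty sets $C$ that have a guard $Y$ with $|Y|\le2h+4$, starting from $C=X$ and $Y=\emptyset$. Find a separator for $Y$ as above by exhaustive search, and add one vertex of $C$ to it. This gives a set $Z$ with $|Z|\le h+2$. Let $C_1,\dots,C_k$ be the strong components of $H[C\setminus Z]$ in topological order.

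Assemble $C$ by adding $C_1,\dots,C_k$ one at a time, and then the vertices of $C\cap Z$ one at a time. Each union $C_1\cup\dots\cup C_i$ is guarded by $Y\cup Z$, and each added vertex creates at most one piece. So a linkage for $R$ has at most $M+4h+8$ pieces in every intermediate set.

To recurse on $C_i$, let $\widehat C_i$ be the strong component of $H-Z$ that contains it, and put $Y_i=Z\cup(Y\cap\widehat C_i)$. Then $|Y_i|\le2h+4$. The strong component of $H-Y_i$ containing $C_i$ lies in $\widehat C_i$, so it avoids $Y$. It therefore lies in $C\setminus Z$, and so equals $C_i$. Hence $Y_i$ guards $C_i$.

We obtain a binary hierarchy of fewer than $2n$ subsets of $X$, whose leaves are single vertices. Run the recurrence of Section 4.1 on these sets, allowing $M+4h+8$ requests and using the first rule only at the leaves. Applying the argument for (B) up the hierarchy shows that it returns $\mathrm{opt}(X,R)$. This takes time $n^{O(M+h)}$.

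An optimal chain is recovered by tracing back through the circuit. Cycles are priced by [3, 4]. ∎

## 5. Optimality of the exponent

Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm achieves an exponent independent of $q$, even on graphs without valid cycles. Given an instance of the problem of [10], set $L=g-1$ and $K=kg+1$, and give every edge weight $-1$. As in [5], add an altruist joined to every vertex, here with weight $kg-1$. A negative chain exists exactly when there is a path of length $kg$, and $q=2k+2$ suffices. Applied to this instance, Theorem 2 also solves the problem of [10] in time $n^{O(k\log k)}$ for $k\ge2$.

For $(\min,+)$ circuits we can show, with no assumption, that the logarithmic factor is needed too.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $q$, there are arbitrarily large instances with one altruist and $K<qL$ that have the following properties.*

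- *The valid cycles are pairwise vertex-disjoint and have length $2$.*
- *Every $(\min,+)$ circuit that computes the minimum weight of a valid chain for all real edge weights has at least $n^{cq\log q}$ gates.*

In these instances every neighborhood has at most two vertices. The local problems are therefore trivial, and the bound applies to both Theorems 1 and 2.

*Proof.* Let $H$ be a 3-regular bipartite multigraph on $\nu$ vertices, in which every set $Y$ of at most $\nu/2$ vertices is left by at least $\varepsilon|Y|$ edges. Such graphs exist for a fixed $\varepsilon\in(0,1]$ and all large even $\nu$ [15]. Let $D\ge\nu$. We encode the maps $\alpha:V(H)\to\{1,\dots,D\}$ as Hamiltonian chains, using a variant of the choice gadget of [10].

*The core graph.* For each $x\in V(H)$, with incident edges $e_1,e_2,e_3$, create a directed path from $u^x_0$ to $u^x_D$, called the *line* of $x$. Its $i$th block is

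$$u^x_{i-1},\ v^x_{i,e_1},\ z^x_{i,e_1},\ v^x_{i,e_2},\ z^x_{i,e_2},\ v^x_{i,e_3},\ z^x_{i,e_3},\ u^x_i .$$

The four edges of a block that are not of the form $(v^x_{i,e},z^x_{i,e})$ are its *links*. For all $1\le i,j\le D$, add:

- the back edges $(z^x_{i,e},v^x_{i,e})$;
- edges $(s_x,u^x_i)$ and $(u^x_{i-1},t_x)$, for new vertices $s_x,t_x$;
- for each edge $e=xy$ of $H$, with $x$ on the left side, edges $(s_e,z^x_{i,e})$ and $(v^y_{j,e},t_e)$, for new vertices $s_e,t_e$;
- for the same $e$, the *cross edges* $(v^x_{i,e},z^y_{j,e})$.

Call the $m=7\nu/2$ pairs $(u^x_0,t_x)$, $(s_x,u^x_D)$ and $(s_e,t_e)$ *strands*. Their first and second entries are the sources and sinks of the core.

Cross edges go from left lines to right lines, so the only cycles in the core are the disjoint 2-cycles formed by the back edges. A source reaches at most one left line and three right lines, and so at most $8+9=17$ sinks.

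Consider a partition of the core into source-to-sink paths. The link entering $v^x_{i,e}$ is used exactly when the back edge is not, and the same holds for the link leaving $z^x_{i,e}$. So each block uses all four links or none. It uses none exactly when $(s_x,u^x_i)$ is used, which happens for one value $i=\alpha(x)$.

In that block, $(u^x_{i-1},t_x)$ and the three back edges are used. Each of the three 2-cycles is therefore entered from outside the line and left toward the outside. Since $s_e$ and $t_e$ each meet only one used edge, the path from $s_e$ must be

$$s_e,\ z^x_{\alpha(x),e},\ v^x_{\alpha(x),e},\ z^y_{\alpha(y),e},\ v^y_{\alpha(y),e},\ t_e ,$$

and all other blocks are traversed along their lines. Conversely, every $\alpha$ gives such a partition. Each partition joins the two ends of every strand and uses exactly one cross edge for each $e\in E(H)$.

*Connecting the strands.* Put $\ell=2D+2$, so that the core has at most $m\ell$ vertices. Let $k=\lfloor\frac12\log_{17}m\rfloor$ and $L=k\ell$. A *connector* is a new path from a sink to a source. It is *short* if it has $\ell$ internal vertices, and *long* if it has $L$.

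Start with each strand as a separate sequence. While more than $2\sqrt m+1$ sequences remain, take the first source $s$ of one of them. Using at most $k-1$ connectors, it reaches at most $17+\dots+17^k\le2\sqrt m$ sinks. Some other sequence ends at a sink outside this set. Join that sink to $s$ by a short connector. Every cycle created in this way uses more than $k$ connectors.

Join the remaining sequences into one, using at most $2\sqrt m$ long connectors. Every cycle through a connector now has length greater than $L$. Make the first source the altruist, and set $K=n-1$. The Hamiltonian chains correspond bijectively to the $D^\nu$ maps $\alpha$. Moreover,

$$n\le2m\ell+2\sqrt m\,k\ell\le4m\ell=\frac{4m}{k}\,L .$$

Since $4m/k=O(\nu/\log\nu)$, we can choose $\nu=\Theta(q\log q)$ with $K<qL$. We also have $n=O(\nu D)=O(D^2)$.

*Counting gates.* We follow the approach of Jerrum and Snir [16]; similar counts for homomorphism polynomials appear in [17]. Each gate $\gamma$ computes a minimum of affine functions of the edge weights. Let $\mathcal E(\gamma)\subseteq\mathbb N^E$ be the set of their coefficient vectors. A $\min$ gate takes the union of two such sets, and a $+$ gate takes all pairwise sums.

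Scale the weights by a factor tending to infinity, which removes the effect of constants. It follows that the output set has the same convex hull as the incidence vectors of the valid chains. The latter are 0/1 vectors, so they are all vertices of this hull and are its only integer points. Hence the two sets are equal.

Take a Hamiltonian chain, which has $3\nu/2$ cross edges. Follow a derivation of its vector down from the output. At each $+$ gate, move to a summand containing at least half of the current cross edges. Stop when at most $\nu$ cross edges remain, and *charge* the chain to the gate $\gamma$ reached.

This writes the chain as $\mathbf a+\mathbf b$, where $\mathbf a\in\mathcal E(\gamma)$ has more than $\nu/2$ and at most $\nu$ cross edges. Replacing $\mathbf a$ by any member of $\mathcal E(\gamma)$ gives another output vector.

Let $I\subseteq E(H)$ be the set of edges whose cross edges lie in $\mathbf a$. Suppose $\mathbf a'+\mathbf b'$ is also charged to $\gamma$, and let $\alpha$ and $\alpha'$ be the two maps. Then $\mathbf a+\mathbf b'$ and $\mathbf a'+\mathbf b$ are chains with $2(n-1)$ edges in total, so both are Hamiltonian. In particular, $\mathbf b'$ supplies the cross edges for exactly $E(H)\setminus I$.

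Call $x\in V(H)$ *mixed* if it meets an edge in $I$ and an edge outside $I$. In the chain $\mathbf a+\mathbf b'$, the first edge gives $x$ the value $\alpha(x)$ and the second gives it $\alpha'(x)$. Thus all chains charged to $\gamma$ agree on the mixed vertices.

Suppose there are $t$ mixed vertices. Both $I$ and its complement have at least $\nu/2$ edges. So at least $\nu/3-t$ vertices meet only $I$, and at least $\nu/3-t$ meet only its complement. Every edge leaving either class ends at a mixed vertex. Expansion of the smaller class gives $\varepsilon(\nu/3-t)\le3t$, and so $t\ge\varepsilon\nu/12$.

Each gate is therefore charged at most $D^{\nu-\varepsilon\nu/12}$ chains. The circuit has at least $D^{\varepsilon\nu/12}=n^{\Omega(q\log q)}$ gates. ∎

## 6. Conclusion & implications

When the chain cap is within a fixed factor of the cycle cap, pricing reduces in polynomial time to routing a fixed number of disjoint paths inside cycle neighborhoods. For $(\min,+)$ circuits, the exponent of this reduction is $\Theta(q\log q)$. We do not claim that this exponent is optimal for unrestricted algorithms.

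The reduction of [5] obtains hardness by removing all valid cycles. At a bounded ratio, removing them makes pricing polynomial. On such graphs Theorem 2 even gives time $2^{n^{o(1)}}$ whenever $K/L\le n^{o(1)}$. So an NP-hardness proof on graphs without valid cycles cannot use a subpolynomial ratio, unless all of NP can be solved in time $2^{n^{o(1)}}$.

Finally, our circuits do not depend on the dual values, so one circuit serves every round of column generation on a given graph. Pricing is the separation problem for the dual linear program. By the ellipsoid method [18], under either hypothesis of Theorem 2 the exact linear programming bound over valid cycles and chains can be computed in the stated time, up to a factor polynomial in the input length.
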